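## LIMIT LAWS FOR THE INDUCTIVE MEAN ON REAL TREES, FROM THE GAUSSIAN TO THE STICKY REGIME

Claude

*Autonomous unpublished manuscript*

### Abstract

Basrak showed that, on a locally finite metric tree, the inductive mean of independent, identically distributed observations with finite variance is asymptotically normal, asymptotically half-normal, or within $O_P(1/n)$ of the barycenter. In the last case the barycenter is called sticky. We consider arbitrary complete separable real trees. For finite variance and a nonsticky barycenter, we give a necessary and sufficient condition for a limit law to exist under some scaling. The limits are exactly the densities proportional to $\exp(-b_\pm|u|^\gamma)$, $1\le\gamma\le2$, and every rate $n^{-1/\gamma}$ with $1<\gamma\le 2$ occurs. The proof uses a diffusion approximation that requires no regularity. Under uniform integrability it also holds for laws that vary with $n$, provided that the fluctuations are large compared with a single step. For a sticky barycenter and a finite first moment, we strengthen tightness to convergence in distribution whenever the distance from an observation to the barycenter is nonlattice and, on locally finite trees, in all but one periodic case.

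*Keywords:* Inductive mean; real tree; domain of attraction; stickiness; Lindley process; regular variation

2020 Mathematics Subject Classification: Primary 60F05; Secondary 60J05, 62L20, 62R20

### 1. Introduction

Tree-valued data arise in phylogenetics and in computer science, and one of the first statistical questions about them is how they should be averaged. Sturm [18] proposed a recursive average, the inductive mean, which makes sense in every space of global nonpositive curvature. Basrak [2] studied its fluctuations on locally finite trees and discovered a phase transition between the rates $n^{-1/2}$ and $n^{-1}$. The purpose of this paper is to describe what lies between these two rates, and to identify the limit at the rate $n^{-1}$.

Throughout, $(T,d)$ is a complete separable real tree. Thus any two points $x,y$ are joined by a unique arc $[x,y]$, and this arc is isometric to an interval. A *branch* at $y$ is a component of $T\setminus\{y\}$, and $y$ is a *branch point* if it has at least three branches. A point may have countably many branches, and branch points may be dense.

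Let $X,X_1,X_2,\dots$ be independent and identically distributed (i.i.d.) nonconstant random elements of $T$ with a finite first moment. Their *barycenter* $z$ is the unique minimizer of $y\mapsto \mathrm E[d^2(y,X)-d^2(y_0,X)]$, where $y_0$ is arbitrary [18, Proposition 4.3]. We write
$$|y|=d(z,y),\quad D=|X|,\quad D_k=|X_k|,\quad m=\mathrm ED,\quad \sigma^2=\mathrm ED^2,\quad F(y)=\tfrac12\mathrm E[d^2(y,X)-D^2].$$
The *inductive mean* $M_n$ is the point of $[M_{n-1},X_n]$ at distance $d(M_{n-1},X_n)/n$ from $M_{n-1}$. Since $M_1=X_1$ for any $M_0$, we take $M_0=z$.

For a branch $A$ at $y$, put
$$f_A(x)=d(x,y)\mathbf 1_A(x),\qquad g_A(x)=d(x,y)(2\cdot\mathbf 1_A(x)-1),\qquad \kappa_A=-\mathrm Eg_A(X). \tag{1}$$
Along a unit speed geodesic $(y_t)$, the distance to any fixed point has the form $|t-t_0|+r$ with $r\ge0$. Hence $F(y_t)-t^2/2$ is convex and, by dominated convergence, $\kappa_A$ is the derivative of $F$ at $y$ in the direction of $A$. For a branch at $z$ we have $\kappa_A=m-2\mathrm E[D;X\in A]\ge0$. We call $z$ *sticky* if all these numbers are positive.

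The main theorem of [2, Theorem 3] concerns binary trees, and its extension to locally finite trees is noted there. If $\sigma<\infty$ and $z$ is not sticky, then the signed distance from $z$ to $M_n$, multiplied by $\sqrt n/\sigma$, has a normal or a half-normal limit. If $z$ is sticky, then $(n|M_n|)$ is tight. A limit law in the sticky case is obtained in [2, Proposition 2] on the tripod, assuming that an associated Markov chain is irreducible and aperiodic.

In general spaces of nonpositive curvature, Sturm [18, Theorem 4.7 and its proof] showed that
$$\mathrm E|M_n|^2\le\sigma^2/n. \tag{2}$$
Concentration inequalities appear in [4] and [7], and the strong law under a first moment in [19] and, quantitatively, in [17]. Limit laws on singular spaces, such as those of [8] and [15], concern a different estimator, the barycenter of the empirical measure. Closer to our results is the work on nonnormal limits for real-valued stochastic approximation by Kersting [10] and Kaniovski and Pflug [9]. Limits of Gibbs type also occur for constant step algorithms at flat minima [6], [20]. The possibility of such limits is therefore a known phenomenon. We are not aware of an earlier classification of the limit laws of inductive means.

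We prove three theorems.

* Theorem 1 assumes $\sigma<\infty$ and bounds the error by an explicit scale $a_n$. When $na_n/\sigma\to\infty$, it approximates the law of $M_n$ by that of a one-dimensional diffusion. The tree and the distribution may vary with $n$ if $D^2/\sigma^2$ is uniformly integrable, so the theorem also applies inside the phase transition.
* Theorem 2, our main result, assumes that $\sigma<\infty$ and that $z$ is not sticky. It determines all limit laws under scaling about $z$, together with their domains of attraction. The normal and half-normal laws are two members of a continuum.
* Theorem 3 assumes that $z$ is sticky and needs only a first moment. It gives a limit law at the rate $1/n$ if $D$ is nonlattice. It does the same for nonperiodic lattice $D$ if branch points do not accumulate at $z$.

The comparison of inductive means with Lindley processes is due to Basrak, who applies it at the barycenter. We apply it simultaneously at a dense set of nearby points, and show that the resulting inequalities determine the limiting path. Section 2 contains this comparison and an ergodic theorem for random walks on spiders. Section 3 treats the limiting equation on the line. The three theorems are proved in Section 4.

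### 2. Auxiliary results on Lindley processes and spiders

**Remark 1.** Let $(\xi_k)$ be i.i.d. real variables with mean $-\kappa<0$. The *Lindley process* with steps $\xi_k$ is defined by $W_0=0$ and $W_k=(W_{k-1}+\xi_k)_+$. It is tight, and $W_k/k\to0$ almost surely (a.s.); see [1]. Kingman's inequality [11] gives
$$\mathrm EW_k\le\frac{\operatorname{var}\xi_1}{2\kappa}. \tag{3}$$
Iterating the recursion, we also have
$$W_k\le W_j+\max_{j\le i\le k}(\xi_{i+1}+\dots+\xi_k),\qquad j\le k. \tag{4}$$

**Lemma 1.** *The inequality*
$$kf(M_k)\le\big((k-1)f(M_{k-1})+g(X_k)\big)_+,\qquad k\ge1, \tag{5}$$
*holds in each of the following cases.*

(a) *$f=f_A$ and $g=g_A$ for a branch $A$ at any point.*

(b) *$f=d(\cdot,C)\mathbf 1_G$ and $g=|\cdot|(2\cdot\mathbf 1_G-1)+r$. Here $C$ is a closed subtree containing $z$ on which $|\cdot|\le r$, and $G$ is a union of components of $T\setminus C$.*

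*In both cases $kf(M_k)$ is dominated by the Lindley process with steps $g(X_k)$, and $\operatorname{var}g(X)\le\sigma^2$.*

*Proof.* Put $G=A$ in case (a). The function $f$ is the distance to the closed subtree $T\setminus G$, so it is convex. If $X_k\in G$, then (5) follows from convexity and from $f(X_k)\le g(X_k)$. If $M_k\notin G$, it is trivial.

Otherwise $M_k$ lies in a component of $G$, which is a branch at some point $y$, and the points $M_{k-1},M_k,y,X_k$ lie on a geodesic in this order. Then $kf(M_k)=(k-1)f(M_{k-1})-d(y,X_k)$, and $-d(y,X_k)\le g(X_k)$.

Domination follows by induction. The variance bound follows from $|g(X)-g(z)|\le D$. ∎

Let $N$ be the *spider* obtained by gluing together, at their origins, one half-line (or *leg*) for each branch at $z$. Its points are written $x=(A,r)$, with $|x|=r$ and $cx=(A,cr)$. Define $\log:T\to N$ by $\log y=(A,|y|)$ for $y\in A$, with $z$ sent to the origin. We are interested in
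$$Z_n=n\log M_n.$$

For $v=(A,r)$, let $x\oplus v$ be the point reached from $x$ by travelling a distance $r$ towards the far end of leg $A$. This is the operation of [2, Equation (4)], and it is 1-Lipschitz in each variable. On a union of two legs it is ordinary addition. Therefore
$$Z_k=Z_{k-1}\oplus\log X_k\quad\text{if } z,\ M_{k-1},\ X_k\text{ lie on one geodesic.} \tag{6}$$
The *spider walk* from $x$ is the Markov chain $S_0^x=x$, $S_k^x=S_{k-1}^x\oplus\log X_k$. We denote its transition kernel by $Q$.

**Lemma 2.** *Suppose that $z$ is sticky. Then $M_n\to z$ a.s., the sequences $(Z_n)$ and $(S_n^x)$ are tight in $N$, and*
$$\lim_{K\to\infty}\ \inf_{n>K}\ \mathrm P\Big(M_n\in\bigcup_{n-K<i\le n}[z,X_i]\Big)=1. \tag{7}$$

*Proof.* Partition $T\setminus\{z\}$ into finitely many sets $G_j$ with $\mathrm E[D;X\in G_j]<m/2$, using finitely many single branches and the union of the others. Apply Lemma 1(b) with $C=\{z\}$ and $r=0$. The corresponding steps $\xi_k^j$ have negative means, so $(n|M_n|)$ is tight and $M_n\to z$ a.s.

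If $M_{n-K},\dots,M_n$ all lie in one branch at $z$, then (5) gives
$$0<(n-K)|M_{n-K}|+\max_j\sum_{n-K<k\le n}\xi_k^j.$$
By the law of large numbers, the probability of this event tends to 0 as $K\to\infty$, uniformly in $n$. Otherwise $z\in[M_{k-1},M_k]$ for some $k\in(n-K,n]$. Then $M_k\in[z,X_k]$, and the means up to time $n$ remain in the convex set appearing in (7). This proves (7).

By (7), the leg containing $Z_n$ belongs to a fixed finite set with probability arbitrarily close to 1. Hence $(Z_n)$ is tight in $N$. The same proof applies to $S^x_n$, with the Lindley bounds increased by $|x|$. ∎

The closed subgroup $\Gamma$ of $\mathbb R$ generated by the support of $D$ is either $\mathbb R$ or $h\mathbb Z$ with $h>0$. Accordingly, we say that $D$ is *nonlattice* or has *span* $h$. In the second case we call $D$ *periodic* if $D/h$ is a.s. odd.

The next result requires no irreducibility. Its method is modelled on the contraction arguments for reflected random walk of Leguesdron [12] and Peigné and Woess [16].

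**Proposition 1.** *Suppose that $z$ is sticky.*

(i) *If $D$ is nonlattice, then $Q$ has a unique invariant law $\pi$, and $Q^n(x,\cdot)\to\pi$ weakly for every $x$.*

(ii) *If $D$ has span $h$, put $\varphi(x)=\operatorname{dist}(|x|,2h\mathbb Z)$. There are laws $\pi_a$, $0\le a\le h$, such that $Q^{2n}(x,\cdot)\to\pi_{\varphi(x)}$ weakly for every $x$. If $D$ is not periodic, then $Q^n(x,\cdot)\to\pi_{\varphi(x)}$.*

*Proof.* By a *word* we mean a finite sequence of steps from the support of $\log X$, applied successively. By stickiness, the support contains nonzero steps $v_1,v_2,v_3$ on three different legs, which we label $1,2,3$. Let $r=\min_i|v_i|$.

We first show that any two points can be brought arbitrarily close together by a word. Repeating $v_1$ takes them to positions $(1,a)$ and $(1,a+\delta)$ without increasing their distance. Count the length of a step as positive if the step lies on leg 1, and as negative otherwise. The semigroup generated by these numbers has elements of both signs, so its closure is a group, namely $\Gamma$. By taking the positive steps first, we can translate the pair along leg 1 by any element of this semigroup that is at least $-a$.

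Let $e=\min(\delta/2,r)$. If $\Gamma=\mathbb R$, we can thus bring the lower point arbitrarily close to $(1,|v_2|-e)$. From that exact position, the step $v_2$ takes the pair to $(2,e)$ and $(1,\delta-e)$. The step $v_3$ then reduces its distance to $\delta-2e=(\delta-2r)_+$. Repeating this procedure proves the claim.

If $\Gamma=h\mathbb Z$, rescale so that $h=1$, and start with two integer points at even distance. These properties are preserved by every step, $e$ is an integer, and no approximation is needed. So some word merges the two points.

For the pairs just considered, we now show that the nonincreasing sequence $\delta_n=d(S_n^x,S_n^y)$ tends to 0 a.s. Fix $\varepsilon>0$ and a compact set $\mathcal C$ of such pairs. By continuity and compactness, there are $K$ and $q>0$ such that, from every pair in $\mathcal C$, the distance is below $\varepsilon$ after $K$ steps with probability at least $q$. Hence
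$$\mathrm P(\delta_n\ge\varepsilon>\delta_{n+K})\ge q\big[\mathrm P(\delta_n\ge\varepsilon)-\mathrm P((S_n^x,S_n^y)\notin\mathcal C)\big].$$
The left-hand side tends to 0 by monotonicity. By Lemma 2, the last probability is uniformly small for a suitable $\mathcal C$. Thus $\delta_n\to0$ a.s.

In case (i), tightness and the Feller property give an invariant law $\pi$, by the Krylov–Bogolyubov argument. For bounded Lipschitz $f$,
$$Q^nf(x)-\pi f=\int\mathrm E[f(S_n^x)-f(S_n^y)]\,\pi(dy)\to0. \tag{8}$$
This proves (i).

In case (ii), each point $x$ lies on a unit edge with integer endpoints, at distance $\varphi(x)$ from the even endpoint. Each step maps such edges isometrically onto such edges. Walks from any two even points merge a.s., and so do walks from any two odd points. It follows that $S^x$ and $S^y$ merge a.s. whenever $\varphi(x)=\varphi(y)$.

Even steps preserve $\varphi$, and odd steps replace it by $1-\varphi$. In the periodic case, the argument for (8) therefore applies to $Q^2$ on the closed invariant set $\{\varphi=a\}$. Otherwise both parities occur, and it applies to $Q$ on $\{\varphi\in\{a,1-a\}\}$: run two copies independently until their values of $\varphi$ agree, and use common steps afterwards. ∎

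### 3. Auxiliary results on the line

Let $\theta\in\{0,1\}$. If $\theta=0$, put $\lambda(t)=1$ for $t\in\mathbb R$. If $\theta=1$, put $\lambda(t)=t$ for $t>0$.

Let $V:\mathbb R\to[0,\infty]$ be lower semicontinuous, with $V(0)=0$ and $V(u)\to\infty$ as $|u|\to\infty$. Assume that $V(u)-\theta u^2/2$ is convex and that the interior $J$ of $\{V<\infty\}$ is nonempty. We write $V'$ for the right derivative, and $J^*$ for the set of its continuity points in $J$.

For a continuous function $w$, we consider the equation
$$\lambda\,dy=-V'(y)\,dt+dw, \tag{9}$$
with reflection at the ends of $J$. Up to a change of time, this is a case of the multivalued Skorokhod problem of Cépa [5]. We use a formulation suited to Lemma 1 and prove what we need. Write $[f]_s^t=f(t)-f(s)$. A *solution* of (9) on $[t_0,t_1]$ is a continuous path $y$ in $\bar J$ such that, for all $u\in J^*$ and $s<t$,
$$[\lambda(y-u)-w]_s^t+V'(u)(t-s)\quad\begin{cases}\le0&\text{if } y>u\text{ on }[s,t],\\ \ge0&\text{if } y<u\text{ on }[s,t].\end{cases} \tag{10}$$

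**Lemma 3.** (a) *If $y_1,y_2$ are solutions driven by $w_1,w_2$, then $\lambda(y_1-y_2)-(w_1-w_2)$ is nonincreasing on every interval where $y_1>y_2$. In particular, if $w_1=w_2$, then $\lambda|y_1-y_2|$ is nonincreasing.*

(b) *Let $y_n$ be càdlàg paths with $y_n(t_0)\to y_0$, and let $\lambda_n\to\lambda$ uniformly. Suppose that*

* (A1) *$\sup_t\operatorname{dist}(y_n(t),J)$ and the largest jump of $y_n$ tend to 0;*
* (A2) *for each $u$ in a dense subset $J_0$ of $J^*$, the pair $(y_n,\lambda_n)$ satisfies (10) up to an error that tends to 0 uniformly in $s,t$.*

*Then $y_n$ converges uniformly to a solution.*

(c) *For every $y_0\in\bar J$ there is a unique solution starting at $y_0$. It depends continuously on $(y_0,w)$.*

*Proof.* (a) Near a time at which $y_1>y_2$, some level $u\in J^*$ separates the two paths. Subtract the two inequalities (10) at this level.

(b) Let $\omega$ be the modulus of continuity of $w$. Suppose that $y_n(s)\le u<u'\le y_n(t)$, where $s<t$, $u\in J_0$, and $u,u'$ are fixed. Apply (A2) from just after the last passage of $y_n$ above $u$ before time $t$. Since the jumps are small, we obtain
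$$(\min\lambda)(u'-u)\le\omega(t-s)+|V'(u)|(t-s)+o(1).$$
A symmetric bound holds for downward crossings.

Together with (A1), these bounds show that the paths are uniformly bounded for large $n$. They also show that the time needed to cross the interval between two given points of $J_0$ is bounded away from 0. Using a finite grid in $J_0$ and (A1) again, we conclude that $(y_n)$ is asymptotically equicontinuous. So every subsequence has a further subsequence converging uniformly to a continuous path in $\bar J$.

Such a limit satisfies (10) for $u\in J_0$, and then for $u\in J^*$ by approximation. By (a), it is unique.

(c) Let $V_j(u)-\theta u^2/2$ be the Moreau–Yosida approximations of $V(u)-\theta u^2/2$. They are convex with Lipschitz derivatives, and $V_j\uparrow V$. Hence $V_j'\to V'$ on $J^*$, and $V_j'\to\pm\infty$ outside $\bar J$. The integral equation
$$[\lambda y-w]_{t_0}^t=-\int_{t_0}^t\big(V_j'(y(r))-\theta y(r)\big)\,dr,\qquad y(t_0)=y_0,$$
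has a solution $y_j$. It satisfies (10) for $V_j$ at every level, which gives (A2). For $u>\sup J$ it follows that, uniformly in $t$,
$$\lambda(t)(y_j(t)-u)\le\max_{s\le t}\big\{[w]_s^t-V_j'(u)(t-s)\big\}\to0.$$
The same holds at the other end of $J$, which gives (A1). Existence and continuous dependence now follow from (b), and uniqueness from (a). ∎

From now on, $w$ is a standard Brownian motion $B$, independent of the initial value. By Lemma 3(c), the solution is adapted.

When $\theta=1$, an *entrance law* is a family $(\nu_t)_{t>0}$ of laws on $\bar J$ with the following two properties. First, $\int u^2\,d\nu_t\le1/t$. Second, the solution with law $\nu_s$ at time $s$ has law $\nu_t$ at every time $t>s$.

An expression such as $b_\pm|u|^\gamma$ means $b_+u^\gamma$ for $u>0$, $b_-|u|^\gamma$ for $u<0$, and 0 for $u=0$. One of the two coefficients may be infinite.

**Proposition 2.** (i) *Let $\theta=0$, and let $\rho_V$ be the law with density proportional to $e^{-2V}$. After time $K$, the solution with initial law $\nu$ is within total variation distance $K^{-1/2}\int|u|\,d(\nu+\rho_V)$ of $\rho_V$.*

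(ii) *Let $\theta=1$. There is at most one entrance law, and its members have no atoms.*

(iii) *The members of an entrance law are all dilations of $\nu_1$ if and only if $V(u)=q_\pm u^2$ for some $q_\pm$. In that case $\nu_1$ has density proportional to $\exp(-2V(u)+u^2/2)$.*

*Proof.* (i) It is classical that $\rho_{V_j}$ is invariant for the diffusion with Lipschitz drift $-V_j'$. The solutions converge as in Lemma 3(c), and $\rho_{V_j}\to\rho_V$ in total variation. So $\rho_V$ is invariant.

Now use reflection coupling [13]: drive two solutions by $B$ and $-B$ until they meet, and by the same increments afterwards. If their initial distance is $\delta$, then by Lemma 3(a) they meet no later than a standard Brownian motion started at 0 hits $\delta/2$. The probability that this takes longer than $K$ is at most $\delta/\sqrt K$.

(ii) By Lemma 3(a), the members at time $t$ of two entrance laws are within $L^1$-Wasserstein distance $(s/t)\cdot2s^{-1/2}$ of each other, for every $s<t$. Letting $s\to0$ proves uniqueness.

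Take levels in (10) just below and just above the current position. This shows that $B(t)-ty(t)$ is Lipschitz while $y$ stays in a given compact subinterval of $J$, with a deterministic constant. Its derivative is $V'(y)-y$ whenever $y\in J^*$.

If $y(t)\in J$, then $y$ stays in one of countably many such subintervals during $[s,t]$, for some rational $s<t$. On each of these events, $ty(t)$ agrees with the value of a Brownian motion with bounded adapted drift, started at $sy(s)$. By Girsanov's theorem, $\nu_t$ has no atoms in $J$.

If $y(t)=\inf J$, then (10) gives $B(t)-B(s)\le V'(u)(t-s)$ for a fixed $u\in J^*$ and all $s<t$ close to $t$. This event is null, by the law of the iterated logarithm. The other endpoint is treated in the same way.

(iii) By (ii), the solution spends no time outside $J^*$. Let $\chi$ be a function with $\psi=\chi'\in C_c^\infty(J)$. Itô's formula, localized in $J$, gives
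$$\frac d{dt}\int\chi\,d\nu_t=\int\Big(\frac{\psi'}{2t^2}-\frac{V'\psi}{t}\Big)d\nu_t. \tag{11}$$
The right-hand side is continuous in $t$, because $\nu_t$ is weakly continuous and has no atoms.

Suppose that $\nu_t$ is the law of $c(t)\zeta$, where $c(t)>0$ and $c(1)=1$. Then $c$ is continuous, and $tc(t)^2$ is bounded on $(0,\infty)$. Given $t$, choose $\psi$ with $\int u\psi(u)\,d\nu_t\ne0$. The inverse function theorem, applied to $c\mapsto\mathrm E\chi(c\zeta)$, shows that $c$ is continuously differentiable near $t$.

For every $\psi$, the left-hand side of (11) is thus $(c'/c)\int u\psi(u)\,d\nu_t$. So the distributional derivative of $\nu_t$ on $J$ is $-(2tV'(u)+2t^2uc'/c)\,\nu_t$. Hence $\nu_t$ has a density proportional to
$$\exp\big(-2tV(u)-t^2u^2c'(t)/c(t)\big),\qquad u\in J. \tag{12}$$
In particular, $c(t)J=J$ for all $t$. Since $c(t)\to0$ as $t\to\infty$, the set $J$ is the whole line or a half-line with endpoint 0. Compare (12) at the times $t$ and 1, letting $u\to0$ to match the constants. For some function $q$, we obtain
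$$tV(c(t)u)=V(u)+q(t)u^2,\qquad u\in J. \tag{13}$$

Suppose that $(0,\infty)\subset J$, put $\ell(v)=e^{-2v}V(e^v)$, and assume that $\ell$ is not constant. Consider the numbers $a$ for which $\ell(\cdot+a)-r(a)\ell$ is constant for some $r(a)>0$. They form a subgroup of $\mathbb R$. By (13), this subgroup contains the range of $\log c$, which is a nontrivial interval. So it is all of $\mathbb R$.

The factor $r(a)$ is unique, continuous and multiplicative, so $r(a)=e^{\eta a}$ for some $\eta$. Now (13) gives $tc(t)^{2+\eta}=1$ for all $t$. Hence $\eta\ne-2$ and $tc(t)^2=t^{\eta/(2+\eta)}$. Boundedness on $(0,\infty)$ forces $\eta=0$. But then $\ell$ is affine, nonconstant and nonnegative on $\mathbb R$, which is impossible. So $\ell$ is constant. The negative half-line is handled in the same way, and therefore $V(u)=q_\pm u^2$.

Conversely, let $V(u)=q_\pm u^2$. For $a>0$, the substitution $y(t)\mapsto\sqrt a\,y(at)$, $B(t)\mapsto B(at)/\sqrt a$ preserves (10) and the second moment bound. By uniqueness, $\nu_t$ is the dilation of $\nu_1$ by $c(t)=t^{-1/2}$. Formula (12) gives the stated density. ∎

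### 4. Real trees

Until Theorem 3 we assume that $\sigma<\infty$. We begin by showing that the inductive mean stays close to a single segment, however complicated the tree is.

For $y\ne z$, let $F^-(y)$ be the left derivative of $F$ at the end of $[z,y]$. Along geodesics from $z$ it is left continuous and strictly increasing, and $F^-(y)\ge|y|$. Define the *axis*
$$I=\{z\}\cup\{y\ne z: F^-(y)\le m/4\}.$$

**Lemma 4.** *The axis is a compact segment, possibly a single point, and $|\cdot|\le m/4$ on it. The sequence $k\,d(M_k,I)$ is dominated by the maximum of at most eight Lindley processes. Their steps have mean at most $-m/4$, variance at most $\sigma^2$, and absolute value at most $D_k+m/4$.*

*Proof.* The set $I$ is connected, and $|y|\le m/4$ on $I$. For three distinct branches at a point $y\in I$, definition (1) gives
$$\kappa_{A_1}+\kappa_{A_2}+\kappa_{A_3}\ge\mathrm Ed(y,X)\ge m-|y|\ge3m/4.$$
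A branch $A$ at $y$ that meets $I$ has $\kappa_A<m/4$, so at most two branches do so. Thus $I$ is isometric to a bounded interval. It is closed, by completeness and left continuity.

Every component $A$ of $T\setminus I$ is a branch at a point of $I$, and $\kappa_A\ge m/4$. Give it the weight $\mathrm E[D;X\in A]$. To each component of weight greater than $m/8$, apply Lemma 1(a).

Collect the other components successively into groups with weights in $(m/8,m/4]$, leaving one last group of weight at most $m/8$. To each group apply Lemma 1(b), with $C=I$ and $r=m/4$. The mean step is at most $m/2-m+m/4=-m/4$. The total weight is at most $m$, so at most eight processes are used. ∎

Identify $I$ with an interval $[\alpha,\beta]$ in such a way that $z=0$. Let $p:T\to I$ be the nearest point projection. Extend $F$ from $I$ to a continuous function $\Phi$ on $\mathbb R$ by setting $\Phi'(x)=x+m/4$ for $x\ge\beta$, and $\Phi'(x)=x-m/4$ for $x<\alpha$. Then $H(x)=\Phi'(x)-x$ is nondecreasing, $|H|\le m/4$, and $xH(x)\ge0$. In particular,
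$$x^2/2\le\Phi(x)\le x^2/2+m|x|/4. \tag{14}$$
Define the scale $a_n>0$ by
$$\min\{\Phi(a_n),\Phi(-a_n)\}=\sigma^2/n.$$
By (14),
$$\frac\sigma n\le\min\Big\{\frac{2\sigma^2}{mn},\frac\sigma{\sqrt n}\Big\}\le a_n\le\sigma\sqrt{\frac2n}. \tag{15}$$

The equation $dR_t=-H(R_t/t)\,dt+\sigma\,dB_t$, $R_0=0$, has bounded drift, so it has a solution that is unique in law. Our approximating diffusion is $Y_t=R_t/t$. It satisfies
$$t\,dY_t=-\Phi'(Y_t)\,dt+\sigma\,dB_t.$$

For $x\in(\alpha,\beta)$, the sets $A_x^+=\{p>x\}$ and $A_x^-=\{p<x\}$ are branches at $x$. We have $\kappa_{A_x^+}=\Phi'(x)$ and $\kappa_{A_x^-}=-\Phi'(x-)$. Convexity gives $\Phi'(a_n)\ge\sigma^2/(na_n)$, and similarly at $-a_n$. Therefore Lemma 1(a) and (3) yield
$$\mathrm E(\pm p(M_k)-a_n)_+\le\frac{na_n}{2k},\qquad\text{and so}\qquad \mathrm E|p(M_k)|\le a_n\Big(1+\frac nk\Big). \tag{16}$$
If $\pm a_n\notin(\alpha,\beta)$, the corresponding expectation on the left is simply 0.

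The diffusion obeys the same bounds. Indeed, for $x>0$,
$$t(Y_t-x)_+\le\max_{s\le t}\big\{\sigma(B_t-B_s)-\Phi'(x)(t-s)\big\}, \tag{17}$$
and the right-hand side has mean at most $\sigma^2/(2\Phi'(x))$. Moreover, Itô's formula gives $\mathrm EY_t^2\le\sigma^2/t$, as in (2).

We now allow the tree and the law of $X$ to depend on $n$, so that $M_n$ is the mean of $n$ observations from the $n$th law. We assume that
$$\text{the variables } D^2/\sigma^2\text{ are uniformly integrable, and } na_n/\sigma\to\infty. \tag{U}$$
A fixed law with a nonsticky barycenter satisfies (U), because then $\Phi(x)=o(|x|)$ on at least one side of 0. In the proofs we rescale the metric so that $\sigma=1$. By (U), $m$ is then bounded away from 0.

Let $c_n\asymp a_n$, meaning that $c_n/a_n$ is bounded away from 0 and $\infty$. Put $V_n(u)=n\Phi(c_nu)$. By (15), every subsequence has a further subsequence along which $nc_n^2$ converges. If the limit is 0, set $\theta=0$. Otherwise replace $c_n$ by the asymptotically proportional sequence $n^{-1/2}$, and set $\theta=1$.

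By Helly's theorem we may also assume that $V_n$ converges to a lower semicontinuous convex function $V$, except possibly at the ends of the domain of $V$. We call such a subsequence *regular*, with limit $(\theta,V)$. We have
$$V_n(u)\ge c_n|u|/a_n-1, \tag{18}$$
and $V_n=1$ at one of the points $\pm a_n/c_n$. So $V$ satisfies the assumptions of Section 3. By convexity, the one-sided derivatives of $V_n$ converge to $V'$ on $J^*$, and to $\pm\infty$ outside $\bar J$.

**Proposition 3.** *Assume (U) and $\sigma=1$, and take limits along a regular subsequence.*

(i) *If $\theta=0$, then $p(M_n)/c_n$ and $Y_n/c_n$ both converge in distribution to $\rho_V$.*

(ii) *If $\theta=1$, then the entrance law exists. For every $t>0$, both $\sqrt n\,p(M_{\lfloor nt\rfloor})$ and $\sqrt n\,Y_{nt}$ converge in distribution to $\nu_t$.*

*Proof.* Put $L=nc_n$, so that $L\to\infty$ and $V_n'(u)=L\Phi'(c_nu)$. Fix a compact interval $[t_0,t_1]$ in the domain of $\lambda$, and define
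$$k(t)=\lfloor n+L^2(t-1)\rfloor,\qquad \lambda_n(t)=k(t)/n,\qquad y_n(t)=p(M_{k(t)})/c_n.$$
Then $\lambda_n\to\lambda$ uniformly. For steps $\xi_k=g(X_k)$ with $|\xi_k|\le D_k+1$, where $g$ may depend on $n$, write
$$w_n^\xi(t)=L^{-1}\sum_{k(t_0)<k\le k(t)}(\xi_k-\mathrm E\xi_k).$$
By (U), the Lindeberg condition holds. Hence these processes are tight with continuous limits. If $\operatorname{var}\xi_1\to1$, they converge to standard Brownian motion. We verify the hypotheses of Lemma 3(b) in probability.

*Condition (A1).* Suppose that such steps have variance at most 1 and mean $-\kappa_n$, where $L\kappa_n\to\infty$. By (4), their Lindley process satisfies
$$\frac{W_{k(t)}}L\le\frac{W_{k(t_0)}}L+\sup_{t_0\le s\le t}\Big\{[w_n^\xi]_s^t-L\kappa_n\frac{k(t)-k(s)}{L^2}\Big\}.$$
The first term tends to 0 in probability by (3). The second does so uniformly in $t$: short intervals are controlled by the modulus of continuity of $w_n^\xi$, and the remaining ones by the drift.

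Applied to the processes of Lemma 4, this gives
$$\max_{k(t_0)\le k\le k(t_1)}k\,d(M_k,I)/L\to0\quad\text{in probability.} \tag{19}$$
Now let $u>\sup J$, so that $V_n'(u)\to\infty$. Either $c_nu\ge\beta$, and then $y_n\le u$, or the same argument applies to the branch $A^+_{c_nu}$. Hence $\sup_t(y_n(t)-u)_+\to0$ in probability. Levels below $\inf J$ are treated symmetrically.

The jump of $y_n$ at step $k$ is at most $(1+d(M_{k-1},I)+D_k)/(kc_n)$. The denominator is of order $L$, and there are $O(L^2)$ steps. By (U) and (19), the largest jump tends to 0 in probability.

*Condition (A2).* Let $J_0$ be a countable dense subset of $J^*$. Fix $u\in J_0$ and put $x=c_nu$. The functions $V_n'$ are bounded near $u$ for large $n$, whereas $L|\Phi'|\ge Lm/4$ outside $[\alpha,\beta]$. So $x\in(\alpha,\beta)$ for large $n$.

Consider the steps $\xi^+=g_{A_x^+}(X)$ and $\xi^-=-g_{A_x^-}(X)$. Explicitly,
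$$\xi^+=p(X)-x+d(X,I)\big(2\cdot\mathbf 1\{p(X)>x\}-1\big),$$
and $\xi^-$ is given by the same formula with $\ge$ in place of $>$. We have
$$L\,\mathrm E\xi^\pm\to-V'(u),\qquad \big||\xi^\pm|-D\big|\le|x|\to0.$$
In particular, the variances tend to 1.

By the explicit formula, any two of these steps are ordered pointwise, whether they belong to the same level or to different levels. Their means tend to 0, so their difference tends to 0 in $L^1$. By (U), it tends to 0 in $L^2$ as well. By Kolmogorov's maximal inequality, each of the processes $w_n^{\xi^\pm}$, $u\in J_0$, is therefore uniformly within $o_P(1)$ of one fixed such process $w_n$.

If $y_n>u$ on $[s,t]$, then $M_k\in A_x^+$ for $k(s)\le k\le k(t)$. For these indices,
$$f_{A_x^+}(M_k)=p(M_k)-x+d(M_k,I)>0.$$
Sum (5) over $k(s)<k\le k(t)$, divide by $L$, and use (19). Uniformly in such $s,t$, this gives
$$[\lambda_n(y_n-u)-w_n]_s^t+V'(u)(t-s)\le o_P(1).$$
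The branch $A_x^-$ gives the opposite inequality when $y_n<u$ on $[s,t]$.

*Identification of the limit.* By (16), $\mathrm E|y_n(t_0)|\le(a_n/c_n)(1+1/\lambda_n(t_0))$. Moreover, $y_n(t_0)$ is independent of $w_n$. Along a further subsequence, $(y_n(t_0),w_n)$ therefore converges in distribution to an independent pair $(y_0,B)$.

By Skorokhod's representation theorem, we may assume that this convergence, and that of the countably many error terms above, holds a.s. Lemma 3(b) shows that $y_n$ converges to the solution of (9) starting at $y_0$.

If $\theta=0$, take $t_0=1-K$ and $t_1=1$. The bound on $\mathrm E|y_0|$ does not depend on $K$. By Proposition 2(i), every limit point of the law of $y_n(1)$ is within $O(K^{-1/2})$ of $\rho_V$. Let $K\to\infty$.

If $\theta=1$, use a diagonal argument over the intervals $[1/j,j]$. By (2), the limiting marginals form an entrance law. It is unique by Proposition 2(ii).

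The proof for $Y$ is the same, without integer parts. The rescaled diffusion is continuous and satisfies (10) exactly, with $\lambda_n$ and $V_n$ in place of $\lambda$ and $V$. Inequality (17) replaces the Lindley bounds. ∎

**Theorem 1.** (i) *On every complete separable real tree, and for every law with $0<\sigma<\infty$,*
$$\mathrm E\,d(M_n,z)\le10a_n\qquad\text{and}\qquad \mathrm E\,d(M_n,I)\le\frac{16\sigma^2}{mn},\qquad n\ge1.$$

(ii) *Suppose that (U) holds, where the tree and the law may depend on $n$. Then $d(M_n,I)/a_n\to0$ in probability, all limit points of the laws of $p(M_n)/a_n$ are atomless, and*
$$\sup_{x\in\mathbb R}\big|\mathrm P(p(M_n)\le x)-\mathrm P(Y_n\le x)\big|\to0.$$
*If, in addition, $\sqrt n\,a_n/\sigma\to0$, then $Y_n$ may be replaced by a variable with density proportional to $\exp(-2n\Phi/\sigma^2)$.*

*Proof.* (i) The second bound follows from Lemma 4 and (3). With (16), it gives $\mathrm E|M_n|\le2a_n+16\sigma^2/(mn)$. This is at most $10a_n$ if $a_n\ge2\sigma^2/(mn)$. Otherwise $a_n\ge\sigma/\sqrt n$ by (15), and (2) applies.

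(ii) The first claim follows from (i) and (U). Every subsequence contains a regular one. Along it, by Propositions 2 and 3, the rescaled variables $p(M_n)$ and $Y_n$ have the same atomless limit. Their distribution functions therefore converge uniformly to the same function. If $\theta=0$, then $e^{-2V_n}\to e^{-2V}$ in $L^1(\mathbb R)$ by (18), which proves the last claim. ∎

**Remark 2.** On the tripod, Proposition 3 describes the passage from the half-normal to the sticky case of [2]. Let the law depend on $n$, with barycenter at the origin, $\sigma=1$, and $D^2$ uniformly integrable. Suppose that the derivative of $F$ at the origin is $\kappa_n\to0$ along one leg, and is bounded away from 0 along the other two.

If $\sqrt n\,\kappa_n\to c<\infty$, then $V(u)=u^2/2+cu$ on $J=(0,\infty)$, and $ty(t)$ is reflected Brownian motion with drift $-c$. Hence $\sqrt n\,|M_n|$ converges in distribution to $\max_{t\le1}(B_t-ct)$. If $\sqrt n\,\kappa_n\to\infty$, take $c_n=1/(2n\kappa_n)$, which gives $V(u)=u/2$ on $(0,\infty)$. Then $2n\kappa_n|M_n|$ has a standard exponential limit. These are the familiar heavy traffic limits of queueing theory [1].

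We now return to a fixed law and state the main result. Put
$$\Psi(x)=2\Phi(x)-x^2/2.$$
On the axis, $\Psi(x)=\mathrm Ed^2(x,X)-\sigma^2-x^2/2$. The function $\Psi$ is convex, and $\Phi\le\Psi\le2\Phi$.

**Theorem 2.** *Let $T$ be a complete separable real tree. Suppose that $0<\sigma<\infty$ and that $z$ is not sticky. For a sequence $c_n>0$, the following statements are equivalent.*

(a) *$p(M_n)/c_n$ converges in distribution to a law other than the point mass at 0.*

(b) *There are $\gamma\in[1,2]$ and $b_+,b_-\in(0,\infty]$, not both infinite, such that*
$$\frac n{\sigma^2}\Psi(c_nu)\to b_\pm|u|^\gamma\qquad\text{for every } u\in\mathbb R.$$

*In that case $d(M_n,p(M_n))/c_n\to0$ in probability, $(c_n)$ is regularly varying with index $-1/\gamma$, and the limit law has density proportional to*
$$\exp(-b_\pm|u|^\gamma). \tag{20}$$
*Such a sequence $(c_n)$ exists if and only if, as $x\downarrow0$, the function $\Psi_*(x)=\min\{\Psi(x),\Psi(-x)\}$ is regularly varying and $\Psi(x)/\Psi(-x)$ has a limit in $[0,\infty]$.*

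*Proof.* Let $\sigma=1$ and $U_n(u)=n\Psi(c_nu)$. Along a regular subsequence, $U_n$ converges to $2V(u)-\theta u^2/2$ off the ends of $J$. Replacing $c_n$ by an asymptotically proportional sequence dilates this function and the limit law in the same way. So the normalization made when $\theta=1$ is harmless.

Assume (b). Since $\Phi\le\Psi\le2\Phi$, we have $c_n\asymp a_n$. Consider a regular subsequence. If $\theta=0$, Proposition 3(i) gives the limit (20). If $\theta=1$, then $b_\pm|u|^\gamma=2V(u)-u^2/2\ge u^2/2$ for all $u$. This forces $\gamma=2$, so $V(u)=q_\pm u^2$. Propositions 3(ii) and 2(iii) again give (20). This proves (a).

Assume (a), and call the limit $\Lambda$. By Theorem 1, the laws of $p(M_n)/a_n$ are tight and their limit points are atomless. Hence $c_n\asymp a_n$, and $d(M_n,I)/c_n\to0$ in probability.

Consider a regular subsequence with $\theta=1$. Each $\nu_t$ is a limit of multiples of $p(M_{\lfloor nt\rfloor})$. Since (a) holds along the full sequence, the convergence of types theorem shows that each $\nu_t$ is a dilation of $\Lambda$. So Proposition 2(iii) applies.

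For either value of $\theta$, we conclude that $\Lambda$ has density proportional to $e^{-U}$, where $U$ is the subsequential limit of $U_n$. As $U$ is lower semicontinuous and convex with minimum 0, it is determined by $\Lambda$. Thus $U_n\to U$ along the full sequence, except possibly at the ends of the domain of $U$.

For $t>0$ we have the identity
$$U_{\lfloor nt\rfloor}(u)=\frac{\lfloor nt\rfloor}n\,U_n\Big(\frac{c_{\lfloor nt\rfloor}}{c_n}u\Big). \tag{21}$$
Take negative exponentials, integrate in $u$, and use (18) for dominated convergence. This gives
$$\frac{c_{\lfloor nt\rfloor}}{c_n}\to\frac{\int e^{-tU}}{\int e^{-U}}\in(0,\infty).$$
A positive sequence for which all these ratios have finite positive limits is regularly varying, and the limit is a power of $t$ [3, Section 1.9]. By (15), the power is $t^{-1/\gamma}$ with $1\le\gamma\le2$.

Now (21) gives $U(u)=tU(t^{-1/\gamma}u)$ for all but finitely many $u$. By convexity and lower semicontinuity, this holds for all $u$. Therefore $U(u)=b_\pm|u|^\gamma$. The restrictions on $b_\pm$ follow from $0<\int e^{-U}<\infty$. This proves (b).

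It remains to prove the last assertion. If (b) holds, then $c_n\to0$ and $c_{n+1}/c_n\to1$. As $x\downarrow0$, choose $n=n(x)$ with $c_n/x\to1$. Since $\Psi$ is monotone on each half-line, (b) yields $\Psi_*(xu)/\Psi_*(x)\to u^\gamma$ for $u>0$, and $\Psi(x)/\Psi(-x)\to b_+/b_-$.

Conversely, suppose that the two conditions hold. By (14), the index of $\Psi_*$ lies in $[1,2]$. The sequence defined by $n\Psi_*(c_n)=1$ then satisfies (b). ∎

On a locally finite tree, $\Psi(x)=x^2/2$ near 0 on each side where $F$ has zero derivative at $z$. On any other side, $\Psi(x)\asymp|x|$. With $c_n=\sigma/\sqrt n$, Theorem 2 therefore reduces to the normal and half-normal limits of [2]. Every law in (20) occurs once branch points may accumulate.

**Example 1.** (*Combs.*) Attach to $[-1,1]$ a unit edge at each of the points $\pm1/j$, $j\ge2$. Put mass $w_j^\pm$ at its tip, with total mass at most $1/10$. Divide the remaining mass between $-1$ and $1$ so that $F'(0)=0$. Then $z=0$ is not sticky, no point has more than three branches, and $D\le2$. For small $x>0$,
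$$\Phi'(x)=x+2\sum_{j\ge1/x}w_j^+,$$
with a symmetric formula on the negative side. Let $\varepsilon>0$ be small.

* If $w_j^\pm=\varepsilon b_\pm j^{-\gamma}$ with $1<\gamma<2$, we obtain (20) with $c_n$ proportional to $n^{-1/\gamma}$.
* If $w_j^\pm=\varepsilon b_\pm/(j\log^2j)$, we obtain $\gamma=1$, with $c_n$ proportional to $(\log n)/n$.
* If $w_j^\pm=\varepsilon b_\pm j^{-2}\log j$, we obtain $\gamma=2$, with $c_n$ proportional to $(n\log n)^{-1/2}$.

To obtain $b_-=\infty$, omit the edges on the negative side. Then replace $[-1,0]$ by two unit edges at 0, whose tips share the mass of $-1$ equally.

Finally, let $w_j^\pm=\varepsilon j^{-1/2}$ when $j$ is a power of 4, and $w_j^\pm=0$ otherwise. At the points $4^{-i}$, the derivative $\Psi'$ jumps by a factor tending to 2. By the monotone density theorem [3, Section 1.7], $\Psi$ is not regularly varying. So no scaling produces a nontrivial limit law, although Theorem 1 still applies.

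We turn to the sticky case and drop the assumption of finite variance. Recall that $Z_n=n\log M_n$ records both the branch containing $M_n$ and the distance $n\,d(z,M_n)$.

**Theorem 3.** *Let $T$ be a complete separable real tree. Suppose that $\mathrm ED<\infty$ and that $z$ is sticky.*

(i) *If $D$ is nonlattice, then $Z_n$ converges in distribution. The limit is the unique law on $N$ for which $Z$ and $Z\oplus\log X$ have the same distribution, with $Z$ and $X$ independent.*

(ii) *If $D$ has span $h$, then $(Z_n)$ is tight. Every limit point of its laws is a mixture of the laws $\pi_a$, $0\le a\le h$, of Proposition 1.*

(iii) *Suppose that $D$ has span $h$ and that branch points do not accumulate at $z$. Then $Z_{2n}$ and $Z_{2n+1}$ converge in distribution. If $D$ is not periodic, then $Z_n$ converges in distribution.*

*Proof.* We first show that
$$\mathrm P(Z_k=Z_{k-1}\oplus\log X_k)\to1. \tag{22}$$
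Given $\varepsilon>0$, choose $K$ so that the probability in (7) exceeds $1-\varepsilon$. Then choose $\delta>0$ so that the length of $[z,X_1]\cap[z,X_2]$ lies in $(0,\delta)$ with probability less than $\varepsilon/K$.

Outside an event of probability $2\varepsilon+o(1)$, we have $|M_{k-1}|<\delta$, and $M_{k-1}\in[z,X_i]$ for some $i<k$ such that $[z,X_i]\cap[z,X_k]$ has length 0 or at least $\delta$. In the first case $z\in[M_{k-1},X_k]$. In the second, $M_{k-1}\in[z,X_k]$. So (22) follows from (6).

Let $f$ be bounded and Lipschitz on $N$. By Proposition 1, the limit $\Pi f=\lim_KQ^{2K}f$ exists pointwise. The functions $Q^{2K}f$ have a common bound and a common Lipschitz constant, so the convergence is uniform on compact sets. Also $Q^2\Pi f=\Pi f$. For fixed $K$, (22) gives
$$\mathrm E(f-\Pi f)(Z_n)=\mathrm E(Q^{2K}f-\Pi f)(Z_{n-2K})+o(1).$$
Let $n\to\infty$ and then $K\to\infty$. By the tightness in Lemma 2, we get $\mathrm E(f-\Pi f)(Z_n)\to0$.

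In the nonlattice case, $\Pi f$ is the constant $\pi f$, which proves (i). In the lattice case, $\Pi f$ is continuous, so every limit point $\nu$ satisfies $\nu=\int\pi_{\varphi(x)}\,\nu(dx)$. This proves (ii).

For (iii), choose a ball around $z$ that contains no other branch point. If $M_{k-1}$ lies in this ball, then $z,M_{k-1},X_k$ lie on one geodesic. Since $M_k\to z$ a.s., the recursion (6) holds a.s. for all large $k$. Hence
$$\sup_{n\ge j}\big|\mathrm Ef(Z_n)-\mathrm EQ^{n-j}f(Z_j)\big|\to0\qquad\text{as } j\to\infty.$$
For fixed $j$, Proposition 1 shows that $\mathrm EQ^{n-j}f(Z_j)$ converges along even $n$ and along odd $n$. It converges along all $n$ if $D$ is not periodic. So $\mathrm Ef(Z_n)$ is a Cauchy sequence along the same sets of indices, and tightness completes the proof. ∎

Part (i) covers, for example, a variable $D$ that takes the two values $1$ and $\sqrt2$. The spider walk then has disjoint countable absorbing sets, so it is not irreducible in the sense of [14] that is required in [2]. The periodic exception in (iii) is necessary. If $T$ is itself a spider and $D$ is periodic, then $|Z_n|/h$ is an integer with the parity of $n$. On a spider with a sticky barycenter, $Z_n$ thus converges in distribution exactly when $D$ is not periodic.

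Three questions are not settled here. We give no rate of convergence in Theorem 1(ii), and we do not treat nonsticky laws with infinite variance. For a sticky barycenter at which branch points accumulate, with lattice $D$, we describe the limit points but do not decide whether there is only one.
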